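# On the Limits of Linear Optimality in Sinkhorn Distributionally Robust Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear policies are known to be globally optimal in finite-horizon distributionally robust linear quadratic control when independent zero-mean noises range over Sinkhorn ambiguity sets with a Gaussian center and a Gaussian reference measure. We determine how far these two Gaussian assumptions can be relaxed. We allow all zero-mean centers with finite variance and all reference distributions with a density. Besides the Gaussian pairs, whose center may be degenerate, exactly one family keeps linear policies optimal for all plants and radii. Its center has two equally likely atoms, and its reference is a hyperbolic secant times the exponential of a quadratic. If some observed noise is modeled in any other way, and the state, input, and output have equal dimension, then nonlinear feedback beats every affine policy on an open dense set of system matrices, costs, and radii. The proof rests on a rigidity theorem for entropic optimal transport. We also settle the fixed-radius question for all other finitely supported centers. A tailored reference makes linear policies optimal for all scalar plants at one radius, but never at two. In higher dimension, no radius works for all plants.

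## I. Introduction

A linear controller is optimal for a partially observed linear system with quadratic cost and Gaussian noise [1]. This fact reduces Linear Quadratic Gaussian (LQG) design from a search over all causal policies to two Riccati recursions.

Distributionally robust (DR) control replaces the known noise law by an ambiguity set and minimizes the worst expected cost. Linear optimality survives this change in several settings. It holds for Gaussian-centered Wasserstein balls [2], [3] and for Kullback–Leibler (KL) balls [4]. Cescon, Martin, and Ferrari-Trecate [5] proved it for Sinkhorn balls with a Gaussian center and a Gaussian reference measure. A sufficient condition covering many Gaussian-centered balls, including entropy-regularized ones, appears in [6]. For unregularized Wasserstein balls, elliptical centers are allowed when the noises need not be independent [6], [7]. In the opposite direction, an unknown mean shared across time can destroy Nash equilibria [3] and affine optimality [8].

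A Sinkhorn ball [9] is specified by two distributions. The center carries the data, and the reference carries prior knowledge. Data-driven designs use empirical centers and impose linear or affine feedback [10], [11], and [11] motivates this restriction by the theorem of [5]. One may hope to extend that theorem by matching the reference to the center, so that their non-Gaussian features cancel. To our knowledge, earlier work neither exhibits such a cancellation nor gives a necessary condition on the pair.

We classify all pairs for which the theorem of [5] holds, for independent zero-mean noises, centers of finite variance, and references with a density. Cancellation at every radius occurs in exactly one non-Gaussian family, whose center is a fair coin. For every other pair, affine policies are strictly suboptimal for generic plants and radii, provided that the state, input, and output dimensions agree (Theorem 1).

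The converse has three steps. First, we show that affine optimality on an open set of plants forces Gaussian worst-case laws, adapting an argument from linear estimation [12]. Second, we vary the costs and radii to obtain Gaussian worst-case laws for an open set of covariances. Last, we continue this family analytically to zero covariance, where it gives a differential equation for the moment generating function of the center. Only Gaussians and fair coins solve that equation.

At a single radius there is more freedom. In dimension one, *every* center admits a reference for which linear policies are optimal for all plants. For finitely supported centers, we show exactly where this freedom ends (Theorem 2). All our results concern exact optimality, and we do not estimate the size of the gap.

*Notation:* $\mathcal P_0(\mathbb R^d)$ is the set of zero-mean laws with finite second moments, and $\Gamma(\mathbb P,\mathbb Q)$ is the set of couplings of $\mathbb P$ and $\mathbb Q$. The density of $\mathcal N(0,S)$ is $\phi_S$, and $\mathbb E_S$ is expectation over $Y\sim\mathcal N(0,S)$. A *quadratic* is a real polynomial of degree at most two. A *fair coin* is a law $\frac12(\delta_a+\delta_{-a})$ with $a\neq0$. The positive constants $c,C$ may change between occurrences.

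## II. Preliminaries

Fix $\epsilon>0$. Consider a center $\hat{\mathbb P}\in\mathcal P_0(\mathbb R^d)$ and a reference probability measure $\nu$ with a Lebesgue density, also written $\nu$.

*Definition 1 (Sinkhorn discrepancy [9], [5]):* For $\mathbb Q\in\mathcal P_0(\mathbb R^d)$, let
$$W_\epsilon(\hat{\mathbb P},\mathbb Q)=\inf_{\gamma\in\Gamma(\hat{\mathbb P},\mathbb Q)}\big\{\mathbb E_\gamma\|X-Y\|^2+\epsilon\,\mathrm{KL}(\gamma\|\hat{\mathbb P}\times\nu)\big\},$$
and let $\underline\rho$ be its infimum over $\mathbb Q$. We call $(\hat{\mathbb P},\nu)$ a *model* if $\underline\rho<\infty$. Its balls are
$$\mathcal S(\rho)=\{\mathbb Q\in\mathcal P_0(\mathbb R^d):W_\epsilon(\hat{\mathbb P},\mathbb Q)\le\rho\},\qquad\rho>\underline\rho .$$

*Definition 2:* A model is *Gaussian* if $\hat{\mathbb P}$ and $\nu$ are Gaussian. Here $\hat{\mathbb P}$ may be degenerate and $\nu$ may have any mean. A model is *secant* if, for some $a\ne0$ and some quadratic $r$,
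$$\hat{\mathbb P}=\tfrac12(\delta_a+\delta_{-a}),\qquad \nu(y)=\frac{e^{r(y)}}{\cosh(2a^\top y/\epsilon)}.$$

Multiplying all signals by $\sqrt{2/\epsilon}$ preserves both families and the system matrices, and turns $\epsilon$ into $2$. **From now on, $\epsilon=2$.** For joint laws $\gamma$ with first marginal $\hat{\mathbb P}$, put
$$\mathcal I(\gamma)=\tfrac12\mathbb E_\gamma\|X-Y\|^2+\mathrm{KL}(\gamma\|\hat{\mathbb P}\times\nu).$$
This functional is convex and weakly lower semicontinuous. Hence the balls are convex, and the infimum $W_\epsilon=2\inf\mathcal I$ is attained; see also [11].

The laws in $\mathcal S(\rho)$ have uniformly bounded second moments and satisfy $\mathrm{KL}(\mathbb Q\|\nu)\le\rho/2$. Since $\mathbb Q(E)\log(1/\nu(E))\le \mathrm{KL}(\mathbb Q\|\nu)+\log2$, there is $c_\rho>0$ such that
$$\nu(E)\le c_\rho\ \Longrightarrow\ \mathbb Q(E)\le\tfrac12\quad\text{for all }\mathbb Q\in\mathcal S(\rho).\tag{1}$$
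Let $\mathcal C(\rho)$ be the closure of $\{\operatorname{Cov}\mathbb Q:\mathbb Q\in\mathcal S(\rho)\}$. This set is convex and compact. Applying (1) to thin slabs around hyperplanes shows that its elements are positive definite.

For a quadratic $q$, define
$$Z_q(x)=\int e^{x^\top y-\|y\|^2/2+q(y)}\nu(y)\,dy,\qquad \Psi(q)=\mathbb E_{\hat{\mathbb P}}\big[\log Z_q(X)-\tfrac12\|X\|^2\big].$$
We have $\Psi(q)>-\infty$ because $\log Z_q(x)\ge-C(1+\|x\|)$. If $\Psi(q)<\infty$, let
$$\gamma_q(dx,dy)=Z_q(x)^{-1}e^{x^\top y-\|y\|^2/2+q(y)}\,\hat{\mathbb P}(dx)\,\nu(y)\,dy .$$
Its second marginal $\mathbb Q_q$ has density
$$e^{q(y)-\|y\|^2/2}\,\nu(y)\,L_q(y),\qquad L_q(y)=\int e^{x^\top y}\frac{\hat{\mathbb P}(dx)}{Z_q(x)}.\tag{2}$$
Expanding the logarithm of the density of $\gamma_q$ gives, whenever $\mathcal I(\gamma)<\infty$,
$$\mathcal I(\gamma)-\mathbb E_\gamma q(Y)+\Psi(q)=\mathrm{KL}(\gamma\|\gamma_q).\tag{3}$$
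This applies to $\gamma=\gamma_q$ if $\mathbb Q_q$ has finite second moments.

## III. Problem Formulation

Over a horizon $T\ge1$, consider the system and cost
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad 0\le t<T,$$
$$J=\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T,$$
where $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, $Q_t\succeq0$, and $R_t\succ0$. We write $w_{-1}=x_0$.

The noises $z\in\{w_{-1},\dots,w_{T-1},v_0,\dots,v_{T-1}\}$ are independent. Each has its own model, and its law ranges over a ball $\mathcal S_z(\rho_z)$. Let $\mathcal S$ be the resulting set of product laws, and let $\mathcal C=\prod_z\mathcal C_z(\rho_z)$. We call all noises except $w_{T-1}$ *observed*. The noise $w_{T-1}$ adds a term to the expected cost that no policy can change.

The Sinkhorn DR control problem is
$$p^\star=\inf_\pi\ \sup_{\mathbb P\in\mathcal S}\ \mathbb E_{\mathbb P}J,$$
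where $\pi$ ranges over measurable causal policies $u_t=\pi_t(y_0,\dots,y_t)$. We denote by $p^{\rm aff}\ge p^\star$ the same infimum over affine policies.

With the models, dimensions, and horizon fixed, an *instance* is a choice of the matrices $A_t,B_t,C_t,Q_t,R_t$ and the radii $\rho_z>\underline\rho_z$. Instances carry the Euclidean topology. When $d=m=p$, an instance is *regular* if all $A_t,B_t,C_t,Q_t$ are invertible. Regular instances form an open dense set. An instance is *improvable* if some Lipschitz policy has worst-case cost strictly below $p^{\rm aff}$.

## IV. Analysis of the Admissible Centers and References

We first describe the best affine policy and show that it is globally optimal for the models of Definition 2. We then prove that no other model has this property.

### A. The best affine policy

We use the following standard facts [1], whose recursions are listed in the Appendix. Let $S=(S_z)$ be positive definite covariances, and let $\hat x_t$ be the estimate of the Kalman filter designed for $S$. Its prediction error, innovation, and error $e_t=x_t-\hat x_t$ satisfy
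$$\zeta_t=A_{t-1}e_{t-1}+w_{t-1},\qquad\iota_t=C_t\zeta_t+v_t,\qquad e_t=\zeta_t-K_t\iota_t,$$
with $\zeta_0=x_0$. None of these depends on the policy. Let $\Pi_t$ be the covariance of $\zeta_t$ under $S$. Then $E_t=I-K_tC_t$ is invertible, and
$$e_t=E_t\big(\zeta_t-\Pi_tC_t^\top S_{v_t}^{-1}v_t\big).\tag{4}$$

For any policy with square-integrable inputs, completing the squares gives
$$\mathbb EJ=\sum_{t=0}^T\operatorname{Tr}(P_t\operatorname{Cov}w_{t-1})+\sum_{t=0}^{T-1}\mathbb E\,(u_t+U_tx_t)^\top M_t(u_t+U_tx_t),\tag{5}$$
where $P_t,M_t,U_t$ come from the control Riccati recursion. We put $G_t=U_t^\top M_tU_t$.

The LQG policy $\pi_S$ is $u_t=-U_t\hat x_t$. Under noise covariances $S'$, its cost has the form
$$\langle F(S),S'\rangle=\sum_z\operatorname{Tr}(F_z(S)S_z'),$$
with *weights* $F_z(S)\succeq0$ that are continuous in $S$. Under covariances $S$, the value $\ell(S)=\langle F(S),S\rangle$ is the least cost of an affine policy. It is the least cost of any policy if the observed noises are also Gaussian.

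We call $S\in\mathcal C$ a *saddle* if each $S_z$ maximizes $\operatorname{Tr}(F_z(S)\,\cdot)$ over $\mathcal C_z(\rho_z)$. The next statement is the finite-dimensional part of the sandwich argument of [2], [5].

*Proposition 1:* A saddle exists. For every saddle $S$, the worst-case cost of $\pi_S$ equals $\ell(S)=\max_{\mathcal C}\ell=p^{\rm aff}$.

*Proof:* Let $S$ maximize $\ell$ on $\mathcal C$. For $S'\in\mathcal C$ and $S^\tau=(1-\tau)S+\tau S'$,
$$\ell(S)\ge\langle F(S^\tau),S^\tau\rangle\ge(1-\tau)\ell(S)+\tau\langle F(S^\tau),S'\rangle .$$
Rearranging, dividing by $\tau$, and letting $\tau\downarrow0$ shows that $S$ is a saddle. For any saddle $S$, the worst-case cost of $\pi_S$ is $\ell(S)$, while that of any affine policy is at least $\max_{\mathcal C}\ell$. ∎

The following lemma, proved in the Appendix, lets us prescribe the weights by adjusting the cost matrices.

*Lemma 1:* Fix a regular instance and positive definite covariances $S$. Then all $G_t$ and $F_z=F_z(S)$ are positive definite. Let $(C',S',F')$ be close to $(C,S,F)$, with each $F'_z$ symmetric. There are cost matrices $(Q',R')$ for which the LQG policy of $(A,B,C',Q',R')$ designed for $S'$ has weights $F'$. They tend to $(Q,R)$ as $(C',S',F')\to(C,S,F)$.

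### B. Two families with optimal linear policies

For nondegenerate centers and centered references, the Gaussian case of the next result is due to [5].

*Proposition 2:* In a Gaussian or secant model, $\mathbb Q\in\mathcal S(\rho)$ implies $\mathcal N(0,\operatorname{Cov}\mathbb Q)\in\mathcal S(\rho)$.

*Proof:* Let $\gamma$ be an optimal coupling for $\mathbb Q$, and let $h$ denote differential entropy. In a Gaussian model,
$$\mathcal I(\gamma)=\mathbb E\big[\tfrac12\|X-Y\|^2-\log\nu(Y)\big]-h(Y|X).$$
Replace $\gamma$ by the Gaussian law with the same first two moments. This preserves the first marginal and the expectation above. It cannot decrease $h(Y|X)$, which is at most the entropy of a Gaussian with the covariance of the linear regression residual.

In a secant model, let $k(x|y)=e^{x^\top y}/(2\cosh a^\top y)$ for $x=\pm a$. This is a probability kernel, and
$$\mathcal I(\gamma)=\tfrac12\|a\|^2+\mathbb E\big[\tfrac12\|Y\|^2-r(Y)\big]-h(Y)+\mathbb E\,\mathrm{KL}\big(\gamma(\cdot|Y)\,\|\,k(\cdot|Y)\big).\tag{6}$$
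Now draw $Y\sim\mathcal N(0,\operatorname{Cov}\mathbb Q)$ and then $X\sim k(\cdot|Y)$. By symmetry, $X\sim\hat{\mathbb P}$. For this coupling, the first two terms of (6) are unchanged, $h(Y)$ is no smaller, and the last term vanishes. ∎

*Remark 1:* Take $\hat{\mathbb P}=\frac12(\delta_1+\delta_{-1})$ and $\nu(y)=1/(\pi\cosh y)$. Then (6) gives
$$W_\epsilon(\hat{\mathbb P},\mathcal N(0,s))=s-\log s+\log(\pi/2).$$
The worst case is therefore Gaussian at every radius, although the center is discrete and the reference has exponential tails. In general, (6) shows that a secant ball has the same covariances as a Gaussian-centered KL ball. Its optimal controllers are thus those of [4].

### C. Nature's response to a linear policy

For a general reference, a worst-case law need not exist, because variance can escape to infinity. We therefore work with limits. Given $F\succ0$, call $\mathbb Q_n\in\mathcal S(\rho)$ a *maximizing sequence* if
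$$\operatorname{Tr}(F\operatorname{Cov}\mathbb Q_n)\to V:=\max_{S\in\mathcal C(\rho)}\operatorname{Tr}(FS).$$
The limit has the Gibbs form familiar from [9].

*Lemma 2:* There are $\lambda>0$ and $\theta\in\mathbb R^d$ such that $q(y)=\lambda^{-1}(\frac12y^\top Fy+\theta^\top y)$ satisfies $\Psi(q)<\infty$, and the optimal couplings $\gamma_n$ of every maximizing sequence satisfy
$$\mathrm{KL}(\gamma_n\|\gamma_q)\to0,\qquad2\mathcal I(\gamma_n)\to\rho .$$
In particular, all maximizing sequences converge in total variation to the same law $\mathbb Q^\star(F,\rho):=\mathbb Q_q\in\mathcal P_0(\mathbb R^d)$.

*Proof:* For bounded $E$ with $\nu(E)>0$, the law $\gamma^E=\hat{\mathbb P}\times\nu(\cdot|E)$ has finite $\mathcal I$. The origin is interior to the convex hull of the means $\mathbb E_{\gamma^E}Y$. Otherwise $\nu$, having a density, would be carried by an open half-space bounded by a hyperplane through the origin, and no $\mathbb Q\ll\nu$ would be centered.

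Mix the laws $\gamma^E$ with a coupling that has $\mathbb EY=0$ and $\mathcal I<\rho/2$. This shows that the concave function
$$(s,\mu)\mapsto\sup\{\tfrac12\mathbb E_\gamma Y^\top FY:\ \mathcal I(\gamma)\le s,\ \mathbb E_\gamma Y=\mu\}$$
is finite near $(\rho/2,0)$. A supergradient there gives $\lambda\ge0$ and $\theta$ such that, whenever $\mathcal I(\gamma)<\infty$,
$$\mathbb E_\gamma\big[\tfrac12Y^\top FY+\theta^\top Y\big]-\lambda\big(\mathcal I(\gamma)-\rho/2\big)\le V/2 .\tag{7}$$

Suppose $\lambda=0$. Testing (7) with the laws $\gamma^E$ shows that $f(y)=V-y^\top Fy-2\theta^\top y$ is nonnegative $\nu$-a.e. Since $\nu(f=0)=0$, property (1) bounds $\mathbb E_{\mathbb Q}f$ away from zero on $\mathcal S(\rho)$. This contradicts $\mathbb E_{\mathbb Q_n}f\to0$. Hence $\lambda>0$.

Apply (7) to the analogue of $\gamma_q$ with $y$ restricted to $\|y\|\le n$, and let $n\to\infty$. Monotone convergence gives $\Psi(q)\le V/(2\lambda)-\rho/2$. By (3),
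$$0\le\mathrm{KL}(\gamma_n\|\gamma_q)\le\mathcal I(\gamma_n)-\rho/2+o(1)\le o(1).$$
Pinsker's inequality and the uniform second-moment bound give the last assertion. ∎

If the limit is Gaussian, no variance escapes, and nearby responses form a smooth family.

*Lemma 3:* Let $q_0(y)=\frac12y^\top\Theta_0y+\theta_0^\top y$ with $\Theta_0\succ0$. Suppose that $\Psi(q_0)<\infty$ and that $\mathbb Q_{q_0}$ is a centered Gaussian. For $\Theta$ near $\Theta_0$, there is a smooth $\theta(\Theta)$, with $\theta(\Theta_0)=\theta_0$, such that the law $\mathbb Q_\Theta$ associated with $\frac12y^\top\Theta y+\theta(\Theta)^\top y$ is centered. Put $S(\Theta)=\operatorname{Cov}\mathbb Q_\Theta$ and $\rho(\Theta)=W_\epsilon(\hat{\mathbb P},\mathbb Q_\Theta)$. Then:

1. The map $S(\cdot)$ is a local diffeomorphism, $d\rho=\operatorname{Tr}(\Theta\,dS)$, and $\rho(\Theta)>\underline\rho$.
2. The matrix $S(\Theta)$ maximizes $\operatorname{Tr}(\Theta\,\cdot)$ on $\mathcal C(\rho(\Theta))$, and $\mathbb Q_\Theta=\mathbb Q^\star(\Theta,\rho(\Theta))$.
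3. If $q_0$ comes from Lemma 2 for $(F,\rho)$, then $\rho(\Theta_0)=\rho$, and $S(\Theta_0)$ is the only maximizer of $\operatorname{Tr}(F\,\cdot)$ on $\mathcal C(\rho)$.

*Proof:* Let $\mathbb E_0$ be expectation under $\gamma_{q_0}$, and let $\tau=1+\|Y\|^2$. Choose $c>0$ with $\mathbb E_0e^{4c\tau}<\infty$. For quadratics $r$ with $|r(Y)|\le c\tau$,
$$\Psi(q_0+r)-\Psi(q_0)=\mathbb E_0\log\mathbb E_0[e^{r(Y)}|X].$$
The derivatives of the inner logarithm with respect to the coefficients of $r$ are conditional cumulants. Those of order $k$ are bounded by a constant times
$$\frac{\mathbb E_0[\tau^ke^{r}|X]}{\mathbb E_0[e^r|X]}\le \mathbb E_0[\tau^ke^{c\tau}|X]\;\mathbb E_0[e^{c\tau}|X]\le C_k\,\mathbb E_0[e^{4c\tau}|X],$$
which is integrable. Thus $\Psi$ is finite and smooth near $q_0$.

Its first derivative in a direction $r$ is $\mathbb E_{\gamma_q}r(Y)$, and its second derivative is $\mathbb E\operatorname{Var}_{\gamma_q}(r(Y)|X)$. The latter is positive for nonconstant $r$, since the conditional laws have densities. The implicit function theorem therefore gives $\theta(\Theta)$. The derivative of $S(\cdot)$ is twice a Schur complement of the positive definite Hessian, so it is invertible.

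By (3), the associated coupling $\gamma_\Theta$ is optimal for $\mathbb Q_\Theta$, and $\rho(\Theta)=\operatorname{Tr}(\Theta S)-2\Psi$. Along the family, $2\,d\Psi=\operatorname{Tr}(S\,d\Theta)$. Hence $d\rho=\operatorname{Tr}(\Theta\,dS)\ne0$, which also excludes $\rho(\Theta)=\underline\rho$. This proves 1).

If $\gamma$ is optimal for some $\mathbb Q\in\mathcal S(\rho(\Theta))$, then (3) gives
$$2\,\mathrm{KL}(\gamma\|\gamma_\Theta)\le\operatorname{Tr}\big(\Theta(S(\Theta)-\operatorname{Cov}\mathbb Q)\big).$$
This proves 2).

For 3), take a maximizing sequence and a quadratic $r$. The entropy inequality gives, for small $s>0$,
$$s\,\mathbb E_{\mathbb Q_n}r\le\mathrm{KL}(\gamma_n\|\gamma_{q_0})+\log\mathbb E_0e^{sr(Y)} .$$
Let $n\to\infty$, divide by $s$, and let $s\downarrow0$. Applying this to $\pm r$ yields $\operatorname{Cov}\mathbb Q_n\to S(\Theta_0)$, which proves uniqueness. Identity (3) then gives $\mathcal I(\gamma_n)\to\mathcal I(\gamma_{q_0})$, so $\rho(\Theta_0)=\rho$. ∎

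### D. Affine optimality forces Gaussian responses

The second half of the next proof adapts an observation of Akyol, Viswanatha, and Rose [12]: if the conditional mean is linear at two signal-to-noise ratios, then both signal and noise are Gaussian.

*Proposition 3:* Fix a regular instance. Suppose that no instance with the same radii and sufficiently close matrices is improvable. Then, for every saddle $S$ and every observed noise $z$, the law $\mathbb Q_z^\star(F_z(S),\rho_z)$ is Gaussian.

*Proof:* Let $\mathbb P^\star$ be the product of the laws $\mathbb Q_z^\star(F_z(S),\rho_z)$. Fix $t<T$ and a bounded Lipschitz map $\psi:\mathbb R^d\to\mathbb R^d$. Modify $\pi_S$ at time $t$ to
$$u_t=-U_t\big(\hat x_t+\tau\psi(\iota_t)\big),$$
feeding the applied input to the filter. The resulting policy is Lipschitz. By (5), the expected cost changes by
$$-2\tau\,\mathbb E_{\mathbb P}[\psi(\iota_t)^\top G_te_t]+O(\tau^2),$$
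uniformly over $\mathbb P\in\mathcal S$.

Take $\tau_n\downarrow0$. As the instance is not improvable, there are $\mathbb P_n\in\mathcal S$ under which the modified cost is at least $p^{\rm aff}-\tau_n^2$. The cost of $\pi_S$ under $\mathbb P_n$ is at most $p^{\rm aff}$. It must therefore tend to $p^{\rm aff}$, and
$$\limsup_n\mathbb E_{\mathbb P_n}[\psi(\iota_t)^\top G_te_t]\le0 .$$
The marginals of $\mathbb P_n$ are then maximizing sequences, so $\mathbb P_n\to\mathbb P^\star$ in total variation. The integrand grows linearly and the second moments are bounded, so we can pass to the limit. Using $\pm\psi$ and the invertibility of $G_t$, we obtain
$$\mathbb E_{\mathbb P^\star}\big[e_t\,e^{i\xi^\top\iota_t}\big]=0\qquad\text{for all }\xi.$$

For a random vector $V$, put $g_V(\xi)=\mathbb E_{\mathbb P^\star}[Ve^{i\xi^\top V}]/\mathbb E_{\mathbb P^\star}[e^{i\xi^\top V}]$. By (4) and independence, for small $\xi$,
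$$g_{\zeta_t}(C_t^\top\xi)=\Pi_tC_t^\top S_{v_t}^{-1}g_{v_t}(\xi).\tag{8}$$

Now replace $C_t$ by $cC_t$, with $c<1$ close to one, and use Lemma 1 to keep $S$ and all weights fixed. Then $S$ is still a saddle, and $\mathbb P^\star$, $\zeta_t$, and $\Pi_t$ are unchanged. Thus (8) also holds with $cC_t$ in place of $C_t$. It follows that $g_{\zeta_t}(c\xi)=c\,g_{\zeta_t}(\xi)$ near zero.

The map $g_{\zeta_t}$ is differentiable and vanishes at zero. Hence $g_{\zeta_t}(\xi)=\lim_nc^{-n}g_{\zeta_t}(c^n\xi)$ is linear near zero, and by (8) so is $g_{v_t}$. The characteristic functions of $\zeta_t$ and $v_t$ therefore agree with Gaussian ones near zero, so both vectors are Gaussian. Finally, Cramér's theorem states that independent summands of a Gaussian vector are Gaussian [14]. Thus $w_{t-1}$ is Gaussian. ∎

### E. A rigidity result for entropic transport

Call $S\succ0$ *attainable* if $\mathbb Q_q=\mathcal N(0,S)$ for some quadratic $q$ with $\Psi(q)<\infty$. No system matrices occur in this subsection, so we reuse their letters without time indices.

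*Proposition 4:* If the set of attainable covariances has nonempty interior, then the model is Gaussian or secant.

*Proof:* If $S$ is attainable, the density (2) equals $\phi_S$ a.e. Hence $\nu>0$ a.e. and $L_q<\infty$ a.e. By convexity, $L_q$ is finite everywhere. We add a constant to $q$ so that $L_q(0)=1$.

Fix an interior attainable point $S_1$, and write $L=e^\Lambda$ for its function $L_q$. By (2), the function belonging to any other attainable $S$ is $Le^b$, where $b(y)=\frac12y^\top By+l^\top y$. Therefore the measure $\alpha=\hat{\mathbb P}/Z$ satisfies
$$\int e^{x^\top y}\alpha(dx)=e^{\Lambda(y)+b(y)}\ \ \text{for all }y,\quad\text{where}\quad Z(x)=\int e^{x^\top y-\Lambda(y)-b(y)}\phi_S(y)\,dy .\tag{9}$$

Call $S$ *good* if (9) holds for some $b$ of this form. For good $S$, the measure $e^{x^\top y-\Lambda(y)-b(y)}\alpha(dx)\phi_S(y)dy$ couples $X\sim\hat{\mathbb P}$ with $Y\sim\mathcal N(0,S)$, and
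$$\mathbb E[e^{t^\top X}|Y=y]=\frac{(Le^b)(y+t)}{(Le^b)(y)},\qquad t\in\mathbb C^d.\tag{10}$$
We will show that all small covariances are good, and then expand (10) at $S=0$.

*Step 1: A formula for $b$.* By (10), the conditional mean and covariance of $X$ are the gradient and Hessian of $\Lambda+b$. These identities are standard for entropic potentials; see, e.g., [13]. In particular, $\|\nabla\Lambda\|^2$ and $\nabla^2\Lambda$ are $\phi_{S_1}$-integrable. On the convex open set $\Omega=\{0\prec S\prec S_1\}$, the functions
$$\mu(S)=\mathbb E_S\nabla\Lambda,\qquad H(S)=\mathbb E_S\nabla^2\Lambda,\qquad R(S)=\operatorname{Cov}_S(\nabla\Lambda)-HSH$$
are therefore real analytic, being built from convergent Laplace transforms in $S^{-1}$.

Let $S\in\Omega$ be good, let $\hat\Sigma=\operatorname{Cov}\hat{\mathbb P}$, and put $N=H+B=\mathbb E\operatorname{Cov}(X|Y)$. Gaussian integration by parts gives $\mathbb E_S[\nabla\Lambda(Y)Y^\top]=HS$. Computing the mean and covariance of $X$ then gives
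$$l=-\mu(S),\qquad N+NSN=\hat\Sigma-R(S),\qquad0\preceq N\preceq\hat\Sigma .\tag{11}$$
Consequently,
$$\big(S^{1/2}NS^{1/2}+\tfrac12I\big)^2=D(S):=\tfrac14I+S^{1/2}(\hat\Sigma-R(S))S^{1/2}.$$
Thus $D(S)\succeq\frac14I$, and
$$B=S^{-1/2}\big(D(S)^{1/2}-\tfrac12I\big)S^{-1/2}-H(S).$$
These formulas for $l$ and $B$ define a quadratic $b_S$ at every $S\in\Omega$ with $D(S)\succ0$. Its coefficients are analytic in $S$, and $b=b_S$ whenever $S$ is good.

*Step 2: Every $S\in\Omega$ is good.* Let $\Omega'$ be the interior of the set of good points of $\Omega$. It is nonempty by the choice of $S_1$. Since $\Omega$ is connected, it suffices to show that $\Omega'$ is closed in $\Omega$.

Let $S_*\in\Omega$ be a limit point of $\Omega'$. Then $D(S_*)\succeq\frac14I$, so $b_S$ is analytic near $S_*$. The function $\Lambda+b_{S_*}$ is a limit of convex functions, so it has an affine minorant. Put $\beta_S=e^{-\Lambda-b_S}\phi_S$. On a small open ball $O\subset\Omega$ around $S_*$, and on a complex neighborhood of it, we then have $|\beta_S(y)|\le Ce^{-c\|y\|^2}$. Hence
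$$Z_S(x)=\int e^{x^\top y}\beta_S(y)\,dy$$
is positive and jointly analytic on $O\times\mathbb R^d$.

Let a dot denote a directional derivative in $S$. Uniformly on $O$, and for every $k\ge0$,
$$Z_S(x)\ge c_ke^{k\|x\|},\qquad|\dot Z_S(x)|\le C(1+\|x\|^2)Z_S(x).\tag{12}$$
The first bound holds because $\beta_S$ is bounded below on bounded sets. For the second, we have $|\dot\beta_S|\le C(1+\|y\|^2)\beta_S$. Under the density $e^{x^\top y}\beta_S(y)/Z_S(x)$, Jensen's inequality gives
$$\tfrac c2\,\mathbb E\|Y\|^2\le\log\mathbb Ee^{c\|Y\|^2/2}\le C(1+\|x\|^2).$$

By (12), the measure $\alpha_S=\hat{\mathbb P}/Z_S$ and its derivative $\dot\alpha_S$ have entire Laplace transforms, and we may differentiate under the integral. On $O\cap\Omega'$, differentiating (9) gives
$$\int\psi\,d\dot\alpha_S=\int\dot b_S(\nabla)\psi\,d\alpha_S\tag{13}$$
for $\psi(x)=e^{x^\top y}$ with $y\in\mathbb C^d$. By Fourier inversion, (13) holds there for every $\psi\in C_c^\infty$.

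For compactly supported $\psi$, both sides of (13) are analytic in $S\in O$, so they agree on all of $O$. Smooth cutoffs and (12) extend the identity back to exponentials. It then says that
$$e^{-b_S(y)}\int e^{x^\top y}\alpha_S(dx)$$
is constant in $S\in O$. On $O\cap\Omega'$, this constant is $L(y)$. Thus all points of $O$ are good, and $S_*\in\Omega'$.

*Step 3: A differential equation for the center.* Fix $A\succ0$, put $S=sA$, and let $s\downarrow0$. For smooth $\phi_{S_1}$-integrable $f$,
$$\mathbb E_{sA}f=f(0)+\tfrac s2\operatorname{Tr}(A\nabla^2f(0))+o(s),\tag{14}$$
because the contribution of $\|y\|\ge1$ is exponentially small. Hence $\mu$, $H$, and $R$ have first-order expansions in $s$, with $R=O(s)$. By (11), first $N=\hat\Sigma+O(s)$, and then $N=\hat\Sigma-s\hat\Sigma A\hat\Sigma-R+o(s)$. So, coefficientwise,
$$b_{sA}=b_0+s\,b'_A+o(s),\qquad b_0(y)=\tfrac12y^\top(\hat\Sigma-\nabla^2\Lambda(0))y-\nabla\Lambda(0)^\top y,$$
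for some quadratic $b'_A$.

The entire function $\Phi=Le^{b_0}$ does not depend on $A$. It satisfies $\Phi(0)=1$, $\nabla\Phi(0)=0$, and $\nabla^2\Phi(0)=\hat\Sigma$. Write $\tilde b=b_{sA}-b_0$ and $\tilde B=\nabla^2\tilde b=O(s)$. For $t\in i\mathbb R^d$, averaging (10) gives
$$\mathbb E e^{t^\top X}=e^{\tilde b(t)}\,\mathbb E_{sA}\Big[\frac{\Phi(Y+t)}{\Phi(Y)}\,e^{t^\top\tilde BY}\Big].$$
The ratio is bounded in $Y$, because $|L(y+t)|\le L(y)$. Replacing $e^{t^\top\tilde BY}$ by one therefore changes the expectation by $O(s^{3/2})$. Now (14) yields
$$\mathbb Ee^{t^\top X}=\Phi(t)+s\Big[b_A'(t)\Phi(t)+\tfrac12\operatorname{Tr}\big(A(\nabla^2\Phi(t)-\Phi(t)\hat\Sigma)\big)\Big]+o(s).$$

The left side does not depend on $s$. So the bracket vanishes, and $\xi\mapsto\Phi(i\xi)$ is the characteristic function of $\hat{\mathbb P}$. A law with an entire characteristic function has all exponential moments [14], so $\Phi$ is the moment generating function of $\hat{\mathbb P}$. Positive definite matrices span the symmetric matrices. Hence, on $\mathbb C^d$ and for every symmetric $A$,
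$$\operatorname{Tr}(A\nabla^2\Phi)=(\text{a quadratic})\cdot\Phi .\tag{15}$$

*Step 4: Solving the equation.* Fix $u\in\mathbb R^d$, and let $V=u^\top X$ and $m(\tau)=\Phi(\tau u)$. Taking $A=uu^\top$ in (15) gives $m''=rm$ for a quadratic $r$. We have $r\ge0$ because $m$ is positive and convex.

If $r$ is constant, then $\mathbb E[(V^2-r)e^{\tau V}]=0$ for all $\tau$. Hence $V^2$ is almost surely constant.

Otherwise, $r(\tau)=\kappa^2(\tau-\tau_0)^2+r_0$ with $\kappa>0$. Let $\tilde V$ have the law of $V$ tilted by $e^{\tau_0v}$. Its moment generating function satisfies $\tilde m''=(\kappa^2\tau^2+r_0)\tilde m$. By Fourier inversion, every Schwartz function $f$ satisfies
$$\mathbb E\big[\tilde V^2f(\tilde V)-\kappa^2f''(\tilde V)\big]=r_0\,\mathbb Ef(\tilde V).$$
For $f(v)=e^{-v^2/(2\kappa)}$, the left side is $\kappa\,\mathbb Ef(\tilde V)$. Thus $r_0=\kappa$.

It follows that $g=\tilde m'-\kappa\tau\tilde m$ solves $g'=-\kappa\tau g$, so $g(\tau)=g(0)e^{-\kappa\tau^2/2}$. On the imaginary axis, $g$ grows at most linearly. Therefore $g=0$, and both $\tilde V$ and $V$ are Gaussian.

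We have covered $\mathbb R^d$ by two closed sets. On the first, $\Phi(u)=e^{u^\top\hat\Sigma u/2}$. On the second, $\operatorname{Var}((u^\top X)^2)=0$. One of them has an interior point, so by analyticity one of the two identities holds for all $u$. In the first case, $\hat{\mathbb P}$ is Gaussian. In the second, $XX^\top=\hat\Sigma$ almost surely. Then $X$ takes values in some set $\{a,-a\}$, and its zero mean makes it zero or a fair coin.

Finally, (2) at $S_1$ shows that $\nu\Phi$ is a.e. the exponential of a quadratic. This gives the references in Definition 2. ∎

### F. The classification

*Theorem 1:* Fix $\epsilon>0$, a horizon $T\ge1$, and a model as in Definition 1 for each noise.

1. If every observed noise has a Gaussian or secant model, then $p^\star=p^{\rm aff}$ for every instance, and an LQG controller is globally optimal. The dimensions $d,m,p$ are arbitrary.
2. If $d=m=p$ and some observed noise has any other model, then $p^\star<p^{\rm aff}$ on an open dense set of instances.

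*Proof:* For 1), Proposition 2 lets nature replace the observed noises by Gaussians with the same covariances. Therefore $p^\star\ge\max_{\mathcal C}\ell$, and Proposition 1 concludes.

For 2), the improvable instances form an open set by Lemma 4 in the Appendix. Suppose that they are not dense. Then there is a nonempty open set $\mathcal O$ of regular instances that are not improvable. Fix an instance in $\mathcal O$, a saddle $S$, and an observed noise $z$.

By Proposition 3, the law $\mathbb Q_z^\star(F_z(S),\rho_z)$ is Gaussian. Lemma 3 thus applies with $\Theta_0=F_z(S)/\lambda$, and gives $S(\Theta_0)=S_z$ and $\rho(\Theta_0)=\rho_z$. For $\Theta$ near $\Theta_0$, prescribe
$$F_z'=\lambda\Theta,\qquad S_z'=S(\Theta),\qquad\rho_z'=\rho(\Theta),\tag{16}$$
and leave all other weights, covariances, and radii unchanged. Lemma 1 realizes these data by an instance in $\mathcal O$. By Lemma 3, $S'$ is a saddle of that instance, and the limit law of $z$ is $\mathbb Q_\Theta$. By Proposition 3, this law is Gaussian.

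The matrices $S(\Theta)$ are therefore attainable, and they fill an open set. By Proposition 4, the model of $z$ is Gaussian or secant. Since $z$ was any observed noise, this contradicts the hypothesis. ∎

In particular, if exactly one of the center and the reference of an observed noise is Gaussian, then the second case applies whenever $d=m=p$.

## V. Empirical Centers at a Fixed Radius

Theorem 1 lets the radius vary, whereas a designer could tune the reference to one radius. Call a ball on $\mathbb R^d$ *universal* if $p^\star=p^{\rm aff}$ whenever all noises range over it, for every horizon and all matrices with $d=m=p$.

*Theorem 2:* Fix $\epsilon>0$ and a center $\hat{\mathbb P}\in\mathcal P_0(\mathbb R^d)$. All references below have a density.

1. If $d=1$, then for every sufficiently large $\rho$ there is a reference for which $\mathcal S(\rho)$ is universal.

Suppose moreover that $\hat{\mathbb P}$ has finite support and is neither $\delta_0$ nor a fair coin.

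2. If $d=1$, then each reference gives a universal ball for at most one radius $\rho>\underline\rho$.
3. If $d\ge2$, then no reference gives a universal ball for any radius $\rho>\underline\rho$.

*Proof of 1):* We use the existence of entropic potentials for a nonnegative cost that is integrable under the product of the marginals [15, Thm. 4.2]. It provides $f\in L^1(\hat{\mathbb P})$ and $g\in L^1(\phi_1)$ such that
$$\gamma(dx,dy)=e^{f(x)+g(y)-(x-y)^2/2}\,\hat{\mathbb P}(dx)\,\phi_1(y)\,dy$$
couples $\hat{\mathbb P}$ with $\mathcal N(0,1)$. Jensen's inequality in the second marginal constraint gives $g(y)\le C+y^2/2$. For $\Theta\ge1$, we can therefore take
$$\nu(y)=n_\Theta^{-1}e^{g(y)-\Theta y^2/2}\phi_1(y),$$
where $n_\Theta$ is the normalizing constant.

For $q(y)=\Theta y^2/2$, we find $\gamma_q=\gamma$ and $\Psi(q)=-\log n_\Theta-\mathbb Ef(X)$. By Lemma 3, $\mathcal N(0,1)$ has the largest variance in the ball of radius
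$$\rho_\Theta=\Theta+2\log n_\Theta+2\,\mathbb Ef(X)>\underline\rho .$$
The LQG policy for unit variances and the standard Gaussian noise law are then best responses to each other. So the ball is universal. Finally, $\rho_\Theta$ is continuous in $\Theta$. Integrating over $|y|\le\frac12$ gives $n_\Theta\ge ce^{-\Theta/8}$, so $\rho_\Theta\to\infty$.

*Preparation for 2) and 3):* Let $\hat{\mathbb P}=\sum_jp_j\delta_{a_j}$, with distinct atoms and $p_j>0$. The normalized functions $L_q$ of two attainable covariances are positive combinations of the same exponentials, so the logarithm of their ratio is bounded. By (2), it is also a quadratic vanishing at zero. Hence all attainable covariances share one function $L(y)=\sum_j\alpha_je^{a_j^\top y}$.

The conditional probability of $a_j$ given $Y=y$ is $f_j(y)=\alpha_je^{a_j^\top y}/L(y)$. Using (2) again, every attainable $S$ and its quadratic $q$ satisfy
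$$\mathbb E_Sf_j=p_j\ \text{ for all }j,\qquad S^{-1}+\nabla^2q=\Theta_*,\tag{17}$$
where $\Theta_*$ is a fixed matrix.

*Proof of 2):* By Proposition 3 and Lemma 3, two universal radii give attainable variances $s_1\ne s_2$. By (17),
$$\int(\phi_{s_1}-\phi_{s_2})(y)\,\frac{e^{a_jy}}{L(y)}\,dy=0\qquad\text{for all }j.$$
The function $\phi_{s_1}-\phi_{s_2}$ changes sign at exactly two points. If there are at least three atoms, some nonzero combination of three exponentials $e^{a_jy}$ vanishes at both points. By Rolle's theorem, it has at most two zeros counted with multiplicity, so it changes sign exactly there. The corresponding integral is then nonzero, a contradiction.

If there are two atoms, then $f_1(y)=1/(1+e^{-c_0-c_1y})$ with $c_1\ne0$, and
$$f_1(y)+f_1(-y)=1+\frac{\sinh c_0}{\cosh c_0+\cosh c_1y}.$$
Thus $\mathbb E_sf_1$ is strictly monotone in $s$ unless $c_0=0$. But $c_0=0$ gives $p_1=\frac12$, which we excluded.

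*Proof of 3):* Suppose that $\mathcal S(\rho)$ is universal. Start from any regular instance and apply construction (16), using only those $\Theta$ with $\rho(\Theta)=\rho$. The radii stay fixed, so Proposition 3 shows that the corresponding $S(\Theta)$ are attainable. By Lemma 3 and (17), they form a smooth hypersurface along which
$$0=\operatorname{Tr}(\Theta\,dS)=d\big[\operatorname{Tr}(\Theta_*S)-\log\det S\big].$$

We have $\Theta_*\succ0$. The substitution $y\mapsto\Theta_*^{1/2}y$ preserves the form of the $f_j$ and reduces to $\Theta_*=I$. The hypersurface then contains a relatively open part of
$$\Xi=\{S\succ0:\operatorname{Tr}S-\log\det S=r\},$$
where $r>d$ because $\Theta_0\ne0$. The set $\Xi$ bounds a convex body of dimension at least three and is a connected analytic manifold. Since $\mathbb E_Sf_j$ is analytic in $S$, it equals $p_j$ on all of $\Xi$. We now continue this identity to complex covariances.

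Rotate the coordinates so that the atoms have distinct projections on the first two coordinates. Fix $j$. Let $h(u,\vartheta)$ be the average of $f_j-p_j$ when these two coordinates equal $\sqrt{2u}(\cos\vartheta,\sin\vartheta)$ and the others are standard normal. For integers $k\ge0$, put
$$h_k(u)=\int_0^{2\pi}h(u,\vartheta)e^{2ik\vartheta}\,d\vartheta .$$
Since $1/f_j$ is convex and $0<f_j\le1$, the variation of $f_j$ along any line is at most two. Hence $h_k$ has bounded variation on $[0,\infty)$.

Consider $S=\operatorname{diag}(S',I)$, where $S'$ is $2\times2$ with trace $2\sigma$ and determinant $\Delta=e^{2\sigma+d-2-r}$. For $\sigma$ near one, we have $\Delta<\sigma^2$. So such matrices exist with arbitrary principal axes, and they lie in $\Xi$. The eigenvalues of $(S')^{-1}$ are $\mu\pm\kappa$, where
$$\mu=\sigma/\Delta,\qquad\kappa^2=(\sigma^2-\Delta)/\Delta^2 .$$
In polar coordinates, $\mathbb E_Sf_j=p_j$ reads
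$$\iint h(u,\vartheta)\,e^{-\mu u+\kappa u\cos2(\vartheta-\vartheta_0)}\,du\,d\vartheta=0\qquad\text{for all }\vartheta_0 .$$
Taking Fourier coefficients in $\vartheta_0$ gives
$$\int_0^\infty h_k(u)\,e^{-\mu u}\,\kappa^{-k}I_k(\kappa u)\,du=0,\tag{18}$$
where $I_k$ is the modified Bessel function.

The function $\kappa^{-k}I_k(\kappa u)$ is entire in $\kappa^2$, and its modulus is at most $u^ke^{|\operatorname{Re}\kappa|u}$ [16]. The integral in (18) is therefore analytic in $(\mu,\kappa^2)$ on the real region $\{\mu>0,\ \kappa^2<\mu^2\}$. Our curve stays in this region for all $\sigma>0$. Thus (18) holds for all $\sigma>0$.

For large $\sigma$, we have $\kappa=i\omega$ with $\omega>0$. As $\sigma\to\infty$, both $\omega$ and $\eta=\mu/\omega$ tend to zero. Recall that $I_k(iv)=i^kJ_k(v)$ and that the improper integral $\int_0^\infty J_k$ equals one [16]. By Abel summation, the functions
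$$\mathcal T_\eta(v)=\int_v^\infty e^{-\eta s}J_k(s)\,ds$$
are uniformly bounded and tend to one as $(\eta,v)\to0$. Integrating (18) by parts and using dominated convergence, we obtain
$$0=h_k(0)\,\mathcal T_\eta(0)+\int_0^\infty\mathcal T_\eta(\omega u)\,dh_k(u)\ \longrightarrow\ h_k(\infty).$$

For all but finitely many $\vartheta$, a single atom maximizes the inner product with $(\cos\vartheta,\sin\vartheta,0,\dots,0)$. Hence $h(u,\vartheta)\to\chi_j(\vartheta)-p_j$ as $u\to\infty$, where $\chi_j(\vartheta)\in\{0,1\}$. We have shown that all even Fourier coefficients of this limit vanish. Thus
$$\chi_j(\vartheta)+\chi_j(\vartheta+\pi)=2p_j\qquad\text{for a.e. }\vartheta .$$
Every $2p_j$ is therefore a positive integer. So $\hat{\mathbb P}$ is $\delta_0$ or a fair coin, a contradiction. ∎

## VI. Conclusion

For independent zero-mean noises and references with a density, the linear optimality theorem of [5] extends to the Gaussian and secant models and to no others. The obstruction is a rigidity property of entropic transport, and it makes nonlinear feedback strictly better on generic instances with equal state, input, and output dimensions. For an empirical center with three or more distinct samples, tuning the reference restores linear optimality for all plants only in dimension one, and only at one radius. We leave open whether a non-Gaussian center with infinite support can have a universal ball in dimension two or more.

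## Appendix

The control recursion starts from $P_T=Q_T$ and reads
$$N_t=B_t^\top P_{t+1}A_t,\qquad M_t=R_t+B_t^\top P_{t+1}B_t,\qquad U_t=M_t^{-1}N_t,$$
$$G_t=N_t^\top M_t^{-1}N_t,\qquad P_t=Q_t+A_t^\top P_{t+1}A_t-G_t\succeq Q_t .$$
The filter recursion starts from $\Pi_0=S_{w_{-1}}$ and reads
$$K_t=\Pi_tC_t^\top(C_t\Pi_tC_t^\top+S_{v_t})^{-1},\qquad\Pi_{t+1}=A_tE_t\Pi_tA_t^\top+S_{w_t}.$$
Under $\pi_S$, the second sum in (5) is $\sum_t\mathbb E\,e_t^\top G_te_t$, with $e_t=E_t\zeta_t-K_tv_t$. Starting from $\bar H_T=0$, the weights are therefore given by
$$H_t=G_t+A_t^\top\bar H_{t+1}A_t,\qquad\bar H_t=E_t^\top H_tE_t,$$
$$F_{v_t}=K_t^\top H_tK_t,\qquad F_{w_{t-1}}=P_t+\bar H_t .$$

*Proof of Lemma 1:* At a regular instance, $P_t\succ0$, and $N_t$ and $K_t$ are invertible. Hence $G_t$, $H_t$, and all $F_z$ are positive definite. The matrices $K_t$ and $E_t$ depend only on $(A,C,S)$. Given the weights, we can thus solve the recursions above in the order
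$$H_t=K_t^{-\top}F_{v_t}K_t^{-1},\qquad P_t=F_{w_{t-1}}-\bar H_t,\qquad G_t=H_t-A_t^\top\bar H_{t+1}A_t,$$
$$R_t=N_tG_t^{-1}N_t^\top-B_t^\top P_{t+1}B_t,\qquad Q_t=P_t-A_t^\top P_{t+1}A_t+G_t,\qquad Q_T=P_T .$$
These formulas are continuous near $(C,S,F)$ and return $(Q,R)$ at that point. At nearby points, they give positive definite cost matrices. By backward induction, those matrices produce the prescribed weights. ∎

*Lemma 4:* The improvable instances form an open set.

*Proof:* By convexity of the balls and Proposition 1, $p^{\rm aff}$ is the supremum of $\ell$ over the covariances of laws that satisfy all radius constraints strictly. Each such law remains feasible at nearby radii, and $\ell$ is continuous in the matrices. Hence $p^{\rm aff}$ is lower semicontinuous.

It remains to show that the worst-case cost of a fixed Lipschitz policy is upper semicontinuous. Perturbing the matrices by a small amount $\eta$ changes $J$ by at most $C\eta(1+\sum_z\|z\|^2)$. The expectation of this bound is $O(\eta)$, uniformly over bounded radii.

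To handle the radii, fix $\tau\in(0,1)$ and laws $\mathbb Q_z^\circ$ whose discrepancies are strictly below $\rho_z$. For radii $\rho_z'$ close enough to $\rho_z$, every $\mathbb Q_z\in\mathcal S_z(\rho_z')$ satisfies $(1-\tau)\mathbb Q_z+\tau\mathbb Q_z^\circ\in\mathcal S_z(\rho_z)$. Since $J\ge0$, changing the radii multiplies the worst-case cost by at most $(1-\tau)^{-(2T+1)}$. As $\tau$ is arbitrarily small, the claim follows. ∎
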